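# On the price of consistency in the abatement of riparian pollution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Martínez and Moreno-Ternero (2026a) characterize *geometric* rules, which allocate pollution permits along a river by passing part of each claim downstream. We determine how well these rules, and rules obeying some of their axioms, can prevent hot spots in tree-shaped basins with at most $m$ headwaters. Our measure is the worst-case ratio between a rule's peak discharge, per unit of local capacity, and the lowest peak attainable by downstream transfers. For geometric rules, this ratio is unbounded as the number of agents grows. Among anonymous and upstream invariant rules, the best ratio is exactly $(1+\sqrt m)^2$ under top consistency. It is exactly $(1+\sqrt m)^2/\sqrt m$ under partial-implementation invariance, the fixed-population counterpart of that axiom. It is $\sqrt{m/2}+O(1)$ when neither axiom is imposed. Both exact values are attained by explicit geometric rules with agent-specific parameters.

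## 1 Introduction

Water quality is regulated place by place. The US Clean Water Act requires maximum daily loads for individual impaired waters, and the EU Water Framework Directive sets objectives for each water body. An allocation of permits can therefore respect a basin-wide budget and still be unacceptable, because it creates a *hot spot* at one location. Hung and Shaw (2005), for instance, address this concern with zonal caps and permits that are traded downstream.

In this paper, we ask how far the axioms used for allocating permits are compatible with avoiding hot spots. Yang, Ansink and Gudmundsson (2025) modeled that allocation as a claims problem (O'Neill, 1982) with ordered claimants. Martínez and Moreno-Ternero (2026a), henceforth MM, proposed the *geometric rules* for it, following an idea of Hougaard et al. (2017). Each agent keeps a fixed share $\gamma$ of the claim that reaches it and hands the rest to its successor. Two axioms behind these rules are *upstream invariance* and *top consistency*. MM point out that the latter can be replaced in their characterization by a fixed-population axiom, known as *partial-implementation invariance* (Dietzenbacher, Tamura and Thomson, 2024; Martínez and Moreno-Ternero, 2026b). They also suggest extensions to river networks, dilution and agent-specific shares. Ansink and Weikard (2026) characterize other geometric rules in a model with decay.

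We give these extensions a quantitative objective and find their limits. Consider a basin in which tributaries merge but never split, with at most $m$ headwaters. The *hot-spot ratio* of a rule compares, in the worst case, its peak discharge per unit of capacity with the lowest peak that downstream transfers of permits could achieve. With unit capacities and at most $n>m$ agents, the best geometric rule has a ratio of order $\sqrt{mn}$. Agent-specific shares remove the dependence on $n$. Among all anonymous and upstream invariant rules, we show that the best ratio is:

- exactly $(1+\sqrt m)^2$ under top consistency;
- exactly $(1+\sqrt m)^2/\sqrt m$ under partial-implementation invariance;
- between $\sqrt{m/2}+1$ and $\sqrt{m/2}+\frac32+\frac1{\sqrt{2m}}$ with neither axiom.

Thus, two axioms that are interchangeable in MM's characterization have prices that differ by a factor of exactly $\sqrt m$ once tributaries are allowed. The lower bounds need neither continuity, nor scale invariance, nor budget additivity. Under partial-implementation invariance, we also find an optimal rule for each given basin.

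The closest quantitative results come from computer science. A linear river can be read as a scheduling problem with a common deadline, in which upstream invariance means that decisions are made online. Bansal, Kimbrel and Pruhs (2007) showed that $e$ is the best online ratio for the maximum speed in deadline scheduling. For $m=1$, this is slightly better than our last upper bound, so our contribution mainly concerns $m\geq2$. Square-root lower bounds are known for oblivious routing in general directed networks (Azar et al., 2003; Hajiaghayi et al., 2007), and routing that forgets the origin of traffic can be costlier still (Chiesa, Rétvári and Schapira, 2016). We know of no earlier sharp bounds in terms of the number of headwaters.

Two caveats are in order. First, our measure concerns local discharges. It leaves out decay, and accounts for accumulation only by forbidding upstream transfers. Second, the rules attaining our bounds do not guarantee each agent a fixed fraction of its proportional share. We study such guarantees separately.

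Section 2 presents the model and Section 3 the axioms and main results. Section 4 revisits the Tuojiang Basin, Section 5 adds fairness guarantees, and Section 6 concludes. All proofs are in Appendix A.

## 2 The model

A **basin** $B$ is a finite set $N$ of **agents** arranged in a tree directed towards one of them, the **mouth** $o$. Each agent $i$ has a **capacity** $w_i>0$, such as the local flow available for dilution. MM's benchmark model is a line with unit capacities. For a vector $z$ and $S\subseteq N$, we write $z(S)=\sum_{i\in S}z_i$.

Each $i\ne o$ has one successor $s(i)$, and $P(i)$ is the set of agents whose successor is $i$. If $P(i)=\emptyset$, then $i$ is a **headwater**. Let $U(i)$ consist of $i$ and all agents upstream of it, and let $D(i)$ consist of $i$ and all agents downstream of it. We write
$$W_i=w(D(i)),\qquad V_i=W_i-w_i,$$
and let $m_i$ be the number of headwaters in $U(i)$. A nonempty set $S$ is **closed** if $D(i)\subseteq S$ for each $i\in S$.

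A **problem** $(B,c,E)$ specifies **claims** $c\in\mathbb R^N_+$, with total $C$, and a **budget** $E\in[0,C]$. An **allocation** is a vector $x\in\mathbb R_+^N$ with $x(N)=E$. A **rule** $\varphi$ selects an allocation for each problem. As in MM, agents are identified by their positions. That is, all rules are **anonymous**: isomorphic problems receive corresponding allocations.

If $E=C$, we have a **redistribution problem** and write $\varphi(B,c)$, or simply $\varphi(c)$. In such a problem, an allocation $x$ determines each agent's **residual** $r_i$ and **augmented claim** $t_i$:
$$r_i=c(U(i))-x(U(i)),\qquad t_i=c_i+\sum_{u\in P(i)}r_u=x_i+r_i .$$

We define the following rules for redistribution problems, and extend them by multiplying all quotas by $E/C$.

**Generalized geometric rules.** For a function with $0\le\Gamma(t)\le t$, each $i\ne o$ receives $\Gamma(t_i)$ and the mouth receives $t_o$. The **geometric rules** have $\Gamma(t)=\gamma t$, and $\gamma=1$ gives the **proportional rule**.

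**Multi-parameter geometric rules** (Martínez and Moreno-Ternero, 2026b). Each agent receives $\gamma_it_i$. The shares $\gamma_i\in[0,1]$ depend on the basin but not on the claims, and $\gamma_o=1$.

**Power rules.** These are the multi-parameter geometric rules with
$$\gamma_i=1-(V_i/W_i)^{q_i},\qquad q_i\ge1 .$$
On a line with unit capacities, $q_i=1$ gives the serial rule of Martínez and Moreno-Ternero (2025). Larger exponents speed that rule up, as the qOA algorithm of Bansal et al. (2012) does in scheduling.

We now introduce our criterion. The **peak** of $x$ is $\max_i x_i/w_i$. An allocation is **admissible** if $x(U(i))\le\frac EC\,c(U(i))$ for each $i$. In words, no location is exposed to more accumulated pollution than under the proportional rule. The next lemma extends to trees a familiar scheduling formula (Yao, Demers and Shenker, 1995).

**Lemma 1.** *For $C>0$, the lowest peak of an admissible allocation is $\frac EC M(c)$, where*
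$$M(c)=\max\{c(S)/w(S): S\text{ is closed}\}.$$

The **hot-spot ratio** of $\varphi$ in $B$ is
$$\rho(\varphi,B)=\sup_{c,\ 0<E\le C}\ \frac{\max_i\varphi_i(B,c,E)/w_i}{(E/C)\,M(c)} .$$
Finally, $\rho_m(\varphi)$ is the supremum of $\rho(\varphi,B)$ over all basins with at most $m$ headwaters.

## 3 Axioms and bounds

Our three axioms concern redistribution problems only. The first says that a claim matters only to its holder and to the agents downstream. In particular, it has no effect on a parallel tributary.

**Upstream invariance.** If $c$ and $c'$ agree on $U(i)$, then $\varphi_i(B,c)=\varphi_i(B,c')$.

Unlike MM, we allow the profile $c=0$. This adds no restriction. If $U(i)$ has only null claims, then putting a claim $\varepsilon$ at the mouth and none elsewhere already shows that $i$ receives at most $\varepsilon$, for every $\varepsilon>0$.

The second axiom lets a headwater depart with its quota.

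**Top consistency.** Let $h\ne o$ be a headwater with $\varphi_h(B,c)\le c_h$. If $h$ is deleted and $c_h-\varphi_h(B,c)$ is added to the claim of $s(h)$, the remaining quotas are unchanged.

In the third axiom, agents that have been served stay on the map with null claims.

**Partial-implementation invariance.** Let $t_i\ge0$ be the augmented claim of $i$ at $\varphi(B,c)$. If the claims in $U(i)\setminus\{i\}$ are set to zero and $c_i$ is replaced by $t_i$, the quotas of the agents outside $U(i)\setminus\{i\}$ are unchanged.

MM also use *scale invariance* (homogeneity in claims and budget) and *budget additivity* (additivity in $E$). The rules attaining our upper bounds satisfy both.

**Lemma 2.** *Let $\varphi$ be upstream invariant. In redistribution problems, the following hold.*

1. *All residuals are nonnegative, and $r_i$ depends only on the claims in $U(i)$.*
2. *Under partial-implementation invariance, $\varphi_i(B,c)=\Gamma_i(t_i)$, where $\Gamma_i(t)$ is the quota of $i$ in $B$ when its claim is $t$ and all other claims are null.*
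3. *Top consistency implies partial-implementation invariance. It also implies that $\Gamma_i$ depends only on the sequence of capacities along $D(i)$.*

We begin with the rules that MM characterize.

**Theorem 1.** *Let $n>m\ge1$, and consider the basins with unit capacities, at most $n$ agents and at most $m$ headwaters. Each generalized geometric rule has a hot-spot ratio of at least $\frac13\sqrt{mn}$ in one of them. The geometric rule with $\gamma=\sqrt{m/n}$ has a ratio of at most $2\sqrt{mn}$ in all of them.*

These rules give a single polluter (other than the mouth) the same quota however far it is from the mouth. Our main result shows exactly how much can be gained by dropping that feature.

**Theorem 2.** *Let $m\geq 1$. Each rule satisfying upstream invariance and top consistency has*
$$\rho_m(\varphi)\ge(1+\sqrt m)^2 .$$
*The power rule with $q_i=1+\sqrt m$ satisfies both axioms and attains this bound.*

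By Lemma 2, a top consistent rule cannot tell a small tributary from a main stem that collects $m$ of them. The fixed-population axiom allows that distinction.

**Theorem 3.** *Let $m\geq1$. Each rule satisfying upstream invariance and partial-implementation invariance has*
$$\rho_m(\varphi)\ge\frac{(1+\sqrt m)^2}{\sqrt m}.$$
*The power rule with $q_i=1+\sqrt m/m_i$ satisfies both axioms and attains this bound.*

The lower bound in Theorem 3 follows from an exact solution for each basin. Given $B$ and $R>0$, define, from the headwaters down,
$$b_i=\sum_{u\in P(i)}(1-\gamma_u)(b_u+w_u),\tag{1}$$
$$\gamma_i=\min\Big\{1,\frac{Rw_i}{b_i+W_i}\Big\}.\tag{2}$$

**Theorem 4.** *There is a rule satisfying upstream invariance and partial-implementation invariance with $\rho(\varphi,B)\le R$ if and only if (1) and (2) yield $\gamma_o=1$. In that case, a multi-parameter geometric rule using these shares in $B$ is such a rule.*

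Hence, under these two axioms, nonlinear or discontinuous rules never improve on multi-parameter geometric rules.

Finally, we keep upstream invariance alone.

**Theorem 5.** *Let $m\geq1$. Each upstream invariant rule has $\rho_m(\varphi)\ge\sqrt{m/2}+1$. There is an upstream invariant rule $\psi$ with*
$$\rho_m(\psi)\le\sqrt{m/2}+\frac32+\frac1{\sqrt{2m}} .$$

The rule $\psi$ caps each quota at a multiple of the best peak for the claims observed so far. This device is standard in online scheduling (e.g., Devanur et al., 2014). The work here lies in finding a multiple that suffices in every basin.

## 4 Case study

We use the Tuojiang data of Yang et al. (2025), as reported by MM. Six cities lie on a line, with $C=81.24$ and $E=64.3$ million cubic meters. We take unit capacities.

For this basin, the smallest $R$ allowed by Theorem 4 is approximately $1.93$. By formula (3) in the appendix, the best geometric rule has a ratio of approximately $2.39$. Table 1 shows the optimal shares and the allocations for the actual claims.

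| City | Claim | Proportional | Geometric, $\gamma=0.43$ | Optimal $\gamma_i$ | Resulting quota | Lowest peak |
|---|---:|---:|---:|---:|---:|---:|
| Deyang | 4.17 | 3.30 | 1.42 | 0.322 | 1.06 | 3.30 |
| Chengdu | 53.98 | 42.72 | 19.18 | 0.340 | 15.30 | 12.20 |
| Ziyang | 2.13 | 1.69 | 11.66 | 0.378 | 11.86 | 12.20 |
| Neijiang | 3.30 | 2.61 | 7.77 | 0.448 | 9.91 | 12.20 |
| Zigong | 2.48 | 1.96 | 5.27 | 0.590 | 8.35 | 12.20 |
| Luzhou | 15.18 | 12.01 | 19.00 | 1 | 17.82 | 12.20 |

*Table 1. Allocations for the Tuojiang river.*

Under geometric rules, Chengdu's quota increases with $\gamma$ and Luzhou's decreases. So every geometric rule has a peak of at least $19$ here. The optimal shares, which are chosen without looking at the claims, give a peak of $17.82$.

## 5 Further insights

A planner may also want to protect each agent's proportional share. For $\lambda\in(0,1]$, call an allocation **$\lambda$-fair** if $x_i\ge\lambda\frac ECc_i$ for each $i$. A rule is $\lambda$-fair if all its allocations are. Geometric rules with $\gamma\ge\lambda$ are examples.

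Such a rule should be compared with allocations offering the same protection. We therefore define $\rho_m^\lambda$ like $\rho_m$, but with the lowest peak of an admissible $\lambda$-fair allocation in the denominator.

**Theorem 6.** *Let $m\ge1$ and $\lambda\in(0,1]$. Each $\lambda$-fair rule satisfying upstream invariance and partial-implementation invariance has $\rho_m^\lambda(\varphi)\ge1/\lambda$, and the proportional rule attains this bound. In contrast, there is a $\lambda$-fair and upstream invariant rule with*
$$\rho_m^\lambda(\varphi)\le\sqrt{m/2}+\frac52+\frac1{\sqrt{2m}} .$$

By Lemma 2, the lower bound also applies under top consistency. Either axiom forces the guarantee to cover inherited residuals as well as an agent's own claim. In the worst case, transfers then bring no improvement over proportional division. Without these axioms, a linear river admits a ratio below $4$ for every $\lambda$.

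## 6 Discussion

We have measured what each invariance axiom costs in terms of hot spots. Table 2 collects the answers.

| Upstream invariant rules | Best value of $\rho_m$ |
|---|---|
| Generalized geometric | $\infty$ |
| Top consistent | $m+2\sqrt m+1$ |
| Partial-implementation invariant | $\sqrt m+2+1/\sqrt m$ |
| All | $\sqrt{m/2}+O(1)$ |

*Table 2. Best hot-spot ratios in basins with at most $m$ headwaters.*

Without fairness guarantees, the table favors the fixed-population axiom in basins with many tributaries. As $m$ grows, it costs a factor tending to $\sqrt2$ over upstream invariance alone, whereas top consistency costs about $\sqrt{2m}$.

Two questions remain open. Theorem 5 leaves an additive gap of $\frac12+\frac1{\sqrt{2m}}$, and our bounds do not cover rivers that split into branches.

## Appendix A. Proofs of the results

We work with redistribution problems throughout. This suffices for lower bounds, and the rules used for upper bounds scale with $E/C$.

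For a given $m$, the **broom** $B(k,\ell)$ has unit capacities and a *stem*, which is a line of $k$ agents ending at the mouth. It also has $m$ *tributaries*, which are lines of $\ell$ agents flowing into the top agent of the stem. With unit capacities, we call $W_i$ the *depth* of $i$.

### Proof of Lemma 1

The complement of a closed set $S$ is a disjoint union of sets $U(i)$. So an admissible $x$ has $x(S)\ge c(S)$, and its peak is at least $M=M(c)$.

Conversely, let $x_i=\min\{t_i,Mw_i\}$ for $i\neq o$, and $x_o=t_o$. This allocation is admissible. Let $S$ be the set of agents $i$ such that all members of $D(i)\setminus\{o\}$ have positive residuals. Then $S$ is closed and receives no residual from outside. Moreover, $x_i=Mw_i$ on $S\setminus\{o\}$. Hence $x_o=c(S)-Mw(S\setminus\{o\})\le Mw_o$. ∎

### Proof of Lemma 2

(1) Setting the claims outside $U(i)$ to zero does not change the quotas in $U(i)$. These quotas therefore add up to at most $c(U(i))$.

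(2) Apply partial-implementation invariance at $i$, and then set the claims outside $U(i)$ to zero.

(3) Delete the agents in $U(i)\setminus\{i\}$ one at a time, always choosing a headwater. By part (1), top consistency applies at each step. In the resulting problem, $i$ has claim $t_i$. The same problem results if we start from the modified profile in the definition of partial-implementation invariance, which proves that axiom.

Now suppose that only $i$ has a positive claim. The agents outside $D(i)$ have null claims and null quotas, so they can be deleted one at a time without changing the quota of $i$. The last assertion follows by anonymity. ∎

### An auxiliary estimate

Let $M_i(c)\le M(c)$ be the value of $M$ after setting the claims outside $U(i)$ to zero. Let $Z_i$ be the set of $z\in[0,1]^{U(i)}$ such that $z_j\le z_{s(j)}$ for each $j\ne i$.

**Lemma 3.** *For each $z\in Z_i$,*
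$$\sum_j z_jc_j\le M_i(c)\Big(V_i+\sum_j z_jw_j\Big).$$
*Moreover, if $\varphi$ is any multi-parameter geometric rule and $b$ is given by (1), then*
$$\rho(\varphi,B)=\max_i\ \gamma_i(b_i+W_i)/w_i.\tag{3}$$

*Proof.* For $\tau\in[0,1)$, let $L_\tau=\{j:z_j>\tau\}$. If $L_\tau$ is nonempty, it contains $i$ and $L_\tau\cup D(i)$ is closed. So $c(L_\tau)\le M_i(c)(V_i+w(L_\tau))$ in all cases. Integrating over $\tau$ gives the first claim.

For the second, $t_i=\sum_{j\in U(i)}z_jc_j$, where $z_j=\prod_{u\in D(j)\setminus D(i)}(1-\gamma_u)$. Here $z\in Z_i$ and $\sum_jz_jw_j=b_i+w_i$. Thus $t_i\le M(c)(b_i+W_i)$. Equality holds, with $M(c)=1$, when $c_i=W_i$, $c_j=w_j$ on $U(i)\setminus\{i\}$, and all other claims are null. ∎

### Proof of Theorem 1

Suppose that a generalized geometric rule has ratio at most $R<\frac13\sqrt{mn}$ in all these (finitely many) basins. A single claim $t$ at the top of a line of $n$ agents has $M=t/n$. So $\Gamma(t)\le Rt/n$ for all $t$.

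Let $\ell=\lfloor\sqrt{n/m}\rfloor\ge\frac12\sqrt{n/m}$. As $m\ell<n$, the broom $B(1,\ell)$ has at most $n$ agents. Give each agent the claim $1$, so that $M=1$. The mouth receives at least
$$m\ell(1-R/n)^\ell\ge m\ell(1-R\ell/n)\ge\tfrac23m\ell\ge\tfrac13\sqrt{mn}>R,$$
a contradiction.

For a geometric rule, induction in (1) gives $b_i\le m_i(1-\gamma)/\gamma$. So the terms in (3) are at most $m+\gamma n$ for $i\ne o$, and at most $m/\gamma$ for the mouth. With $\gamma=\sqrt{m/n}$, both are at most $2\sqrt{mn}$. ∎

### Proof of Theorem 4

Multi-parameter geometric rules satisfy both axioms, so sufficiency follows from (2) and (3).

Conversely, let $\varphi$ satisfy the axioms and $\rho(\varphi,B)\le R$. Call $y$ a *$\theta$-inflow of $i$* if $y=\sum_{u\in P(i)}r_u$ for some claims $c_j\le\theta w_j$ on $U(i)\setminus\{i\}$. Complete such a profile with $c_i=d\in[0,\theta W_i]$ and null claims elsewhere. Every closed set with a positive claim contains $D(i)$, so $M(c)\le\theta$. Therefore
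$$\Gamma_i(y+d)\le R\theta w_i.\tag{4}$$

We show, from the headwaters down, that for each $\theta>0$ agent $i$ has a $\theta$-inflow $y_i(\theta)\ge\theta b_i$. This is trivial for headwaters. Suppose that it holds for $i\ne o$. Fix $\theta$ and let
$$t=y_i(\theta)+\theta w_i,\qquad\sigma=\frac{t}{b_i+W_i}.$$
We find claims $c_j\le\theta w_j$ on $U(i)$ for which $r_i\ge t-R\sigma w_i$. The residual $t-\Gamma_i(t)$ is attainable with such claims, and we use it in the first two cases below.

- If $\sigma\ge\theta$, then (4) gives $\Gamma_i(t)\le R\theta w_i\le R\sigma w_i$.
- If $\sigma<\theta$ and $y_i(\sigma)\le t$, then $d=t-y_i(\sigma)\in[0,\sigma W_i]$. So (4), at level $\sigma$, gives $\Gamma_i(t)\le R\sigma w_i$.
- If $\sigma<\theta$ and $y_i(\sigma)>t$, use the claims producing $y_i(\sigma)$, with $c_i=0$. By (4), $r_i\ge y_i(\sigma)-R\sigma w_i>t-R\sigma w_i$.

As $r_i\ge0$ too, we obtain $r_i\ge(1-\gamma_i)t\ge\theta(1-\gamma_i)(b_i+w_i)$. The predecessors of an agent have disjoint upstream sets, so their profiles can be combined by Lemma 2(1). In view of (1), this completes the induction.

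At the mouth, $\Gamma_o(t)=t$. So (4) yields $b_o+w_o\le Rw_o$, which means $\gamma_o=1$. ∎

### Proof of the upper bounds in Theorems 2 and 3

Both power rules are multi-parameter geometric rules. The first is top consistent, because deleting a headwater changes none of the remaining shares.

Let $\beta_i=m_i/\sqrt m$. Both rules have $q_i-1\ge1/\beta_i$. We show that $b_i\le\beta_iW_i$, which is clear for headwaters. Suppose that it holds for $u\in P(i)$, and let $\xi=w_u/W_u$. Then
$$(1-\gamma_u)(b_u+w_u)\le\beta_uV_u(1-\xi)^{q_u-1}(1+\xi/\beta_u)\le\beta_uV_u\,e^{-(q_u-1)\xi+\xi/\beta_u}\le\beta_uV_u .$$
As $V_u=W_i$, summing over $u\in P(i)$ proves the claim.

Bernoulli's inequality gives $\gamma_i\le q_iw_i/W_i$. So, by (3), the ratio is at most $\max_iq_i(1+\beta_i)$, where $\beta_i\in[1/\sqrt m,\sqrt m]$. For the first rule, this is at most $(1+\sqrt m)^2$. For the second, it equals $\max_i(1+\beta_i)^2/\beta_i$. This is at most $R^\circ=(1+\sqrt m)^2/\sqrt m$, because
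$$(1+\beta)^2-R^\circ\beta=(\beta-\sqrt m)(\beta-1/\sqrt m).\tag{5}$$
∎

### Proof of the lower bound in Theorem 3

Let $1\le R<R^\circ$, $\delta=1-R/R^\circ$ and $k_0=\lceil2R/\delta\rceil$. By Theorem 4, it suffices to find a broom in which $\gamma_o<1$.

In (1) and (2), an agent of depth $k$ with $b_i=b$ contributes to its successor the amount
$$F_k(b)=(b+1)\max\{0,\,1-R/(b+k)\}.$$
This is nondecreasing in $b$, and at least $b-R$. If $\beta\ge0$ lies outside $(1/\sqrt m,\sqrt m)$, then (5) gives $R\beta/(1+\beta)\le(1-\delta)(1+\beta)$. For such $\beta$ and $k\ge k_0$,
$$F_k(\beta k)\ge\beta k+1-\frac{R\beta}{1+\beta}-\frac Rk\ge(k-1)\Big(\beta+\frac{\delta}{2(k-1)}\Big).\tag{6}$$

Consider $B(L,\ell)$ with $L>k_0$. Along a tributary, (6) shows that $b/k$ grows by at least $\delta/(2(k-1))$ per step until it reaches $1/\sqrt m$. By (6) and the monotonicity of $F_k$, it never falls below that value afterwards. The harmonic series diverges, so each tributary contributes at least $L/\sqrt m$ if $\ell$ is large enough.

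The top agent of the stem then has $b/L\ge\sqrt m$. Thus (6) applies along the stem, and at depth $k_0$ we have $b/k_0\ge\sqrt m+\frac\delta2\ln(L/k_0)$. The remaining steps reduce $b$ by at most $k_0R$. For $L$ large enough, $b_o>R$ and hence $\gamma_o<1$. ∎

### Proof of the lower bound in Theorem 2

The idea is to bound what an agent on a single tributary may keep, by reproducing its augmented claim at a confluence of $m$ tributaries. As rules may be discontinuous, we need the following lemma to reproduce that claim exactly.

**Lemma 4.** *Let $\beta>0$ and $\kappa'<\kappa=1+2/\sqrt m$. Let $f$ satisfy $\beta s\le f(s)\le\kappa's$ for $s\in(0,1]$. Then either some value of $f$ exceeds $m\beta+1$, or some sum of at most $m$ values of $f$ (repetitions allowed) lies in $I=[m\beta,m\beta+1]$.*

*Proof.* Suppose not. Then all values of $f$ are below $m\beta$. As $f(1)\ge\beta$, we have $m\ge2$.

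Choose $\eta\in(\kappa'/\kappa,1)$ and an integer $H\geq 0$ with $f(\eta^H)\le1$. Let $A=\{0,f(1),f(\eta),\dots,f(\eta^H)\}$. A *gap* is a pair $z<y$ of consecutive elements of $A$ with $y-z>1$. Given a gap, let $h\le H$ be the largest index with $f(\eta^h)\ge y$. Then $h<H$, and
$$z\ge f(\eta^{h+1})\ge\beta\eta^{h+1}\ge\beta\eta y/\kappa'>\beta y/\kappa.\tag{7}$$

Each sum of $m$ elements of $A$ lies below $I$ or above $I$. Moving one summand to an adjacent element of $A$ cannot change the side, unless the move crosses a gap. As $0$ is below $I$ and $m\max A$ is above it, a gap exists. Let $z<y$ be the lowest one.

Suppose first that $y<\beta$. Then $my$ is below $I$, so there is another gap above $y$, and hence $y<\kappa-1$. Also $\beta>y>1$, so (7) gives $y>1+y/\kappa$, that is, $y>\kappa/(\kappa-1)$. Therefore $(\kappa-1)^2>\kappa$, or $4/m>1+2/\sqrt m$. This is false for $m\ge2$.

Thus $\beta\le y<m\beta$. The largest integer $j$ with $jy<m\beta$ then satisfies $1\le j\le m-1$. Let $u=(m-j)z>0$. There is no gap between $0$ and $z$, so $jy+u$ is below $I$. On the other hand, $(j+1)y$ is above $I$. Hence $y>1+u$. Using (7) and $j(m-j)\ge m-1$,
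$$m\kappa u>(m-j)\,y\,m\beta>(m-j)\,y\,(jy+u)>(m-1)(1+u)^2+u\ge(4m-3)u .$$
So $2\sqrt m>3(m-1)$, which is also false for $m\ge2$. ∎

Now let $\varphi$ satisfy upstream invariance and top consistency, and suppose that $\rho_m(\varphi)\le R$ with $1<R<(1+\sqrt m)^2$. By Lemma 2, all agents of depth $k$, in all basins with unit capacities, use the same function $\Gamma_k$. Fix $n\geq2$. We proceed in three steps.

**Step I. A test at a confluence.** Consider a line of $n$ agents. Call $y$ a *$(k,\theta)$-inflow* if some claims in $[0,\theta]$ at depths $n,\dots,k+1$ pass the residual $y$ to depth $k$. Note that $0$ is always one.

Let $y_1,\dots,y_m$ be $(k,\theta)$-inflows and let $d\in[0,\theta k]$. In $B(k,n-k)$, place the corresponding claims on the tributaries, the claim $d$ at depth $k$, and null claims below it. Then $M(c)\le\theta$, so no quota exceeds $R\theta$. In particular,
$$\Gamma_k(d+y_1+\dots+y_m)\le R\theta.\tag{8}$$
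The $k$ agents of the stem share $d+y_1+\dots+y_m$, so this sum is at most $R\theta k$. Taking $d=\theta k$ and equal inflows, we see that each $(k,\theta)$-inflow satisfies
$$y\le\kappa'\theta k,\qquad\text{where }\kappa'=\frac{R-1}m<1+\frac2{\sqrt m}.\tag{9}$$

**Step II. Large inflows exist.** Let $a_n=0$ and, for $k=n,\dots,2$,
$$a_{k-1}=(a_k+1)\max\Big\{0,\,1-\frac R{k+ma_k}\Big\}.$$
We show that, for each $k$ and each $\theta>0$, there is a $(k,\theta)$-inflow $Y_k(\theta)\ge\theta a_k$. This is trivial for $k=n$. Suppose that it holds for some $k\ge2$. Fix $\theta$ and let
$$t=Y_k(\theta)+\theta\ge\theta(a_k+1),\qquad\sigma=\frac t{k+ma_k}.$$
As inflows are nonnegative, it suffices to find a $(k-1,\theta)$-inflow of at least $t-R\sigma$. The amount $t-\Gamma_k(t)$ is a $(k-1,\theta)$-inflow. If $\sigma\ge\theta$, it is large enough by (8).

Let $\sigma<\theta$. Then one of the following holds:

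(a) $t=d+y_1+\dots+y_m$, for some $(k,\sigma)$-inflows $y_1,\dots,y_m$ and some $d\in[0,\sigma k]$;

(b) some $(k,\sigma)$-inflow $y$ exceeds $t$.

Indeed, if $a_k=0$, then (a) holds with $d=t$. Otherwise, apply Lemma 4 with $\beta=a_k/k$ and $f(s)=Y_k(s\sigma)/(\sigma k)$. Its hypotheses hold by induction and (9), each $Y_k(s\sigma)$ is a $(k,\sigma)$-inflow, and $t=\sigma k(m\beta+1)$.

In case (a), (8) gives $\Gamma_k(t)\le R\sigma$, as needed. In case (b), $y-\Gamma_k(y)$ is a $(k-1,\theta)$-inflow, and by (8) it exceeds $t-R\sigma$.

**Step III. The contradiction.** Let $\delta=1-R/(1+\sqrt m)^2>0$ and $\beta_k=a_k/k$. The identity
$$(1+\beta)(1+m\beta)-(1+\sqrt m)^2\beta=(1-\sqrt m\,\beta)^2$$
gives $R\beta/(1+m\beta)\le(1-\delta)(1+\beta)$ for all $\beta\ge0$. Hence
$$a_{k-1}\ge k\beta_k+1-\frac{R\beta_k}{1+m\beta_k}-\frac Rk\ge(k-1)\beta_k+\delta-\frac Rk .$$
Dividing by $k-1$ and summing over $k=2,\dots,n$, we obtain $a_1\ge\delta\ln n-R$. But Step II and (9) give $a_1\le\kappa'$. For large $n$, this is a contradiction. ∎

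### Proof of Theorem 5

Let $a=\sqrt{2/m}$.

**Step I. The lower bound.** Suppose that $\rho_m(\varphi)\le R$. Give each agent of $B(L,\ell)$ the claim $1$. Then $M=1$, so each agent of the stem receives at most $R$.

If $i$ is the $j$th agent from the top of a tributary, then $M_i(c)=j/(L+\ell)$. By upstream invariance, it receives at most $Rj/(L+\ell)$. Summing all quotas,
$$L+m\ell\le R\Big(L+\frac{m\ell(\ell+1)}{2(L+\ell)}\Big).$$
Let $L\to\infty$ with $\ell/L\to a$. As $ma^2=2$,
$$R\ge\frac{1+2/a}{1+1/(1+a)}=1+\frac1a=1+\sqrt{m/2}.$$

**Step II. The upper bound.** Let $R=\sqrt{m/2}+\frac32+\frac1{\sqrt{2m}}$. Define $\psi_i=\min\{t_i,Rw_iM_i(c)\}$ for $i\ne o$, and $\psi_o=t_o$. This rule is upstream invariant. We only need to show that $t_o\le Rw_oM(c)$ in basins with at most $m$ headwaters.

For $y\ge0$, let
$$K_i(y)=\max\Big\{\sum_j z_jc_j:\ z\in Z_i,\ \sum_j z_jw_j\le y\Big\}.$$
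As the value of a linear program, $K_i$ is concave and piecewise linear. It is nondecreasing, and $K_i(0)=0$. Moreover,
$$K_i(y)\le M_i(c)(V_i+y),\qquad c_i+\sum_{u\in P(i)}K_u(y_u)\le K_i\Big(w_i+\sum_{u\in P(i)}y_u\Big).\tag{10}$$
The first inequality is Lemma 3. The second follows by joining optimal vectors for the predecessors and setting $z_i=1$.

We show, from the headwaters down, that each $i\ne o$ has
$$r_i\le\Phi_i:=\frac1a\int_0^aK_i(m_iV_i\tau)\,d\tau .$$
Let $i$ be any agent whose predecessors satisfy this inequality, and write $\mu=m_i$. Each $u\in P(i)$ has $V_u=V_i+w_i$, and $\sum_{u\in P(i)}m_u\le\mu$. So (10) gives
$$t_i\le\frac1a\int_0^aK_i\big(\mu V_i\tau+w_i(1+\mu\tau)\big)\,d\tau.\tag{11}$$

If $i\ne o$, then $V_i>0$. Writing $K_i'$ for the right derivative, concavity yields
$$t_i-\Phi_i\le\frac{w_i}a\int_0^a(1+\mu\tau)\,K_i'(\mu V_i\tau)\,d\tau .$$
The first factor in the integrand is increasing and the second is nonincreasing. By Chebyshev's integral inequality, the mean of their product is at most the product of their means. Together with (10), this gives
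$$t_i-\Phi_i\le w_i\Big(1+\frac{\mu a}2\Big)\frac{K_i(\mu V_ia)}{\mu V_ia}\le w_iM_i(c)\Big(\frac32+\frac{\mu a}2+\frac1{\mu a}\Big).$$
The last factor is convex in $\mu$, and equals $R$ at both $\mu=1$ and $\mu=m$. Hence $r_i=\max\{0,t_i-Rw_iM_i(c)\}\le\Phi_i$, which completes the induction.

At the mouth, $V_o=0$. So (10) and (11) give $t_o\le w_oM(c)(1+ma/2)\le Rw_oM(c)$. ∎

### Proof of Theorem 6

Let $\varphi$ be $\lambda$-fair and satisfy both axioms, with $\rho_m^\lambda(\varphi)\le R$. Consider a line of $k+\lceil k/\lambda\rceil$ agents with unit capacities. The first $k$ agents claim $1/\lambda$ each, and the others claim nothing. Giving $1$ to each of the first $k$, and dividing the rest equally among the others, is admissible and $\lambda$-fair, with peak $1$. So no quota under $\varphi$ exceeds $R$.

The $k$th agent from the top, say $i$, therefore has $t_i\ge k/\lambda-(k-1)R$. Applying $\lambda$-fairness to the problem in which only $i$ has a claim gives $\Gamma_i(t_i)\ge\lambda t_i$. By Lemma 2,
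$$R\ge k-\lambda(k-1)R.$$
Letting $k\to\infty$, we obtain $R\ge1/\lambda$.

For the upper bounds, let $M^\lambda(c)$ be the lowest peak of an admissible $\lambda$-fair allocation. Clearly, $M^\lambda(c)\ge\lambda\max_ic_i/w_i$ and $M^\lambda(c)\ge M(c)$. The first inequality shows that the proportional rule has ratio at most $1/\lambda$. The rule $\lambda c+(1-\lambda)\psi(c)$ is $\lambda$-fair and upstream invariant, and its peak is at most $(1+\rho_m(\psi))M^\lambda(c)$. Theorem 5 concludes the proof. ∎
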